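# A Sharp Logarithmic Stepsize Threshold for the Convergence of Stochastic Descent Iterates under Relative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounded descent sequences of a Kurdyka-Łojasiewicz (KL) function have finite length. We determine when this principle survives gradient errors whose conditional $L^p$ norm, $p\ge2$, is bounded by a multiple of the norm of the true gradient. For $p=2$, this is the noise model of the stochastic subspace Majorization-Minimization algorithm SABRINA, and the strong growth model of stochastic gradient descent. We prove that the iterates have almost surely finite length on every coercive, Lipschitz differentiable KL function if the stepsizes are $O((\log k)^{-1/(p-1)})$. Conversely, for every non-increasing stepsize sequence violating this bound, we construct a KL function on $\mathbb R^4$ and an unbiased noise, of arbitrarily small relative level, for which the iterates fail to converge with probability arbitrarily close to one. For Łojasiewicz functions, the exact condition is that the stepsizes vanish: every constant stepsize can fail on a polynomial. Under the logarithmic condition, we also recover the deterministic polynomial convergence rates, up to an arbitrarily small loss in the exponent.

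**Keywords** Stochastic optimization, Kurdyka-Łojasiewicz property, finite length, strong growth condition, Majorization-Minimization, convergence rates.

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R$ be coercive and Lipschitz differentiable, but possibly non-convex. We study the resolution of

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad F(x) \tag{1}$$

by methods that only see unbiased estimates of $\nabla F$, with an error proportional, on average, to $\|\nabla F\|$.

Chouzenoux and Fest [7] introduced SABRINA, a stochastic subspace Majorization-Minimization (MM) algorithm, in this setting. A distinctive feature of their analysis is that the stepsizes $\gamma_k$ may vanish arbitrarily slowly. They prove that $F(x_k)$ converges, that $\liminf\|\nabla F(x_k)\|=0$ and that $\sum\|x_{k+1}-x_k\|^2<+\infty$. They point out two gaps [7, Secs. 4.4 and 7]. First, the noiseless algorithm has finite length on KL functions [8], whereas square summability does not make the iterates converge. Second, their rate analysis needs strong convexity.

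The obstacle is the loss of monotonicity. The deterministic argument [1, 3] applies a concave function to $F(x_k)-\lim_jF(x_j)$, which must be nonnegative. A stochastic trajectory can go below its limiting value and return. Later work by Fest, Repetti and Chouzenoux [10] assumes that this eventually stops happening. Results for additive noise [9, 14, 17] avoid that assumption, but need rapidly decaying stepsizes.

We show that the obstacle is real, and we locate exactly where it disappears. For non-increasing, non-summable stepsizes and relative noise with a moment of order $p\ge2$, the answer is as follows.

| Class of objectives | Almost sure convergence of the iterates is guaranteed if and only if |
|---|---|
| KL functions | $\gamma_k=O\big((\log k)^{-1/(p-1)}\big)$ |
| Łojasiewicz functions, or semi-algebraic functions | $\gamma_k\to0$ |

Thus the inverse logarithmic stepsize, which [7, Sec. 3.3] mentions as an admissible example, is precisely the borderline case under the variance assumption of that paper. Our contributions are:

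- almost sure finite length under these conditions, for a class of possibly biased schemes containing SABRINA and stochastic gradient descent (SGD), with no assumption on the trajectories or on the nature of their limits;
- almost sure convergence rates without convexity;
- matching counterexamples, which already arise for unbiased SGD in dimension four.

Section 2 presents the scheme and the function classes. Section 3 contains the assumptions and technical lemmas. Section 4 proves the convergence results (Theorems 1–3), and Section 5 proves their sharpness (Theorem 4). Section 6 returns to the two applications of [7], and Section 7 concludes.

## 2 Background and problem formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the Loewner order, $t_+=\max(t,0)$, $F^*=\min F$ and $G(x)=\|\nabla F(x)\|$. A critical value is the value of $F$ at a stationary point. A sequence has *finite length* if $\sum_k\|x_{k+1}-x_k\|<+\infty$.

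### 2.2 SABRINA and stochastic descent schemes

We consider iterations

$$x_{k+1}=x_k-\gamma_kd_k, \tag{2}$$

where $x_0$ is deterministic and $d_k$ is random. Let $g_k=\nabla F(x_k)+e_k$ be a noisy gradient. SGD takes $d_k=g_k$. SABRINA takes

$$d_k=B_kg_k,\qquad B_k=D_k(D_k^\top A_kD_k)^{-1}D_k^\top. \tag{3}$$

Here $A_k$ is the curvature matrix of a quadratic majorant of $F$, with $\eta I_N\preceq A_k\preceq\nu I_N$ for some $0<\eta\le\nu$. The matrix $D_k$ has full column rank and its range contains $g_k$. Since $B_k$ depends on $g_k$, the direction $d_k$ is generally biased. If $A_k=I_N$, then $d_k=g_k$ for every admissible subspace.

### 2.3 KL and Łojasiewicz functions

We call $F$ a *KL function* if the following holds at each stationary point $\bar x$. There exist $\zeta>0$ and a continuous concave function $\varphi:[0,\zeta)\to[0,+\infty)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\zeta)$, such that

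$$\varphi'(F(x)-F(\bar x))\,G(x)\ge1$$

for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\zeta$. This is the usual one-sided definition [3].

We call $F$ a *Łojasiewicz function* if, near each stationary point $\bar x$,

$$|F(x)-F(\bar x)|^\theta\le K\,G(x)$$

for some $K>0$ and $\theta\in[1/2,1)$. It has *exponent* $\theta$ if this value works at every stationary point.

Łojasiewicz functions are KL functions. They include analytic functions and $C^1$ semi-algebraic functions [4]. Every $C^1$ function definable in an o-minimal structure, such as the real exponential field $\mathbb R_{\exp}$, is a KL function [12].

## 3 Preliminary lemmas

### 3.1 Probabilistic framework

The process $(x_k)$ is adapted to a filtration $(\mathcal F_k)$. We write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$, $F_k=F(x_k)$ and $G_k=G(x_k)$. Relations between random variables hold almost surely (a.s.).

We use the Robbins-Siegmund lemma [15] in the following form. If $U_k,V_k,Z_k$ are nonnegative and adapted, and $\mathbb E_kU_{k+1}\le U_k-V_k+Z_k$, then a.s. on $\{\sum Z_k<+\infty\}$ the sequence $(U_k)$ converges and $\sum V_k<+\infty$. In particular, for nonnegative adapted $X_k$,

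$$\sum_k\mathbb E_kX_{k+1}<+\infty\quad\Longrightarrow\quad\sum_kX_k<+\infty\qquad\text{a.s.} \tag{4}$$

### 3.2 Assumptions

**Assumption 1** *$F$ is coercive and $\nabla F$ is $\beta$-Lipschitz on $\mathbb R^N$.*

**Assumption 2** *There exist $p\in[2,+\infty)$ and $0<a\le b$ such that, for every $k$,*

$$\mathbb E_k[\nabla F(x_k)^\top d_k]\ge aG_k^2,\qquad \mathbb E_k\|d_k\|^p\le b^pG_k^p .$$

**Assumption 3** *The stepsizes are positive and deterministic, and $\sum_k\gamma_k=+\infty$.*

Our main stepsize condition is

$$\sup_{k\ge2}\ \gamma_k^{\,p-1}\log k<+\infty. \tag{L}$$

### 3.3 Discussion on the assumptions

For $p=2$, Assumption 2 corresponds to [6, Assumption 4.3] without the additive variance term. Suppose that

$$\mathbb E_ke_k=0,\qquad \mathbb E_k\|e_k\|^p\le C^pG_k^p. \tag{5}$$

For $p=2$, this is the strong growth condition in expectation, a relaxation of the condition in [16]. Under (5), SGD satisfies Assumption 2 with $a=1$ and $b=1+C$, whatever the value of $C$.

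For SABRINA, [7, Lemma 1] gives $0\preceq B_k\preceq I_N/\eta$ and $g_k^\top B_kg_k\ge\|g_k\|^2/\nu$. Since

$$\nabla F(x_k)^\top d_k=g_k^\top B_kg_k-e_k^\top B_k\nabla F(x_k)-e_k^\top B_ke_k,$$

Assumption 2 holds with $a=1/\nu-(C+C^2)/\eta$ and $b=(1+C)/\eta$, provided that $a>0$. This is exactly the condition $C<C_{\max}=\frac12(\sqrt{1+4\eta/\nu}-1)$ of [7]. Hence **the assumptions of [7] imply Assumptions 1–3 with $p=2$, together with $\gamma_k\to0$.**

Replacing $(F,d_k,\gamma_k)$ by $(F/\beta,d_k/\beta,\beta\gamma_k)$ changes neither the iterates nor $a$ and $b$. We therefore take $\beta=1$ in the rest of Sections 3 and 4.

### 3.4 Two standard lemmas

**Lemma 1** *Under Assumptions 1–3, suppose that $\gamma_k\le a/b^2$ for all large $k$. Then each $F_k$ is integrable. Almost surely, $(x_k)$ is bounded, $\liminf G_k=0$, and $F_k$ converges to a critical value $F_\infty$.*

*Proof* The function $G$ grows at most linearly, so $x_k\in L^2$ by induction, and $F_k\in L^1$. For large $k$, the descent lemma gives $\mathbb E_kF_{k+1}\le F_k-\frac a2\gamma_kG_k^2$. Thus $F_k$ converges and $\sum\gamma_kG_k^2<+\infty$, which forces $\liminf G_k=0$. Coercivity makes $(x_k)$ bounded, so a subsequence converges to a stationary point. □

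**Lemma 2** *Let $F$ be a KL function satisfying Assumption 1. Its critical values form a countable set. For each critical value $c$, there exist $\zeta>0$ and a function $\varphi$ as in Section 2.3, defined on all of $[0,+\infty)$, such that*

$$\varphi'(F(x)-c)\,G(x)\ge1\quad\text{whenever }0<F(x)-c<\zeta. \tag{6}$$

*If $F$ is a Łojasiewicz function, there also exist $K,\zeta>0$ and $\theta_c\in[1/2,1)$ such that*

$$|F(x)-c|^{\theta_c}\le KG(x)\quad\text{whenever }|F(x)-c|<\zeta. \tag{7}$$

*If $F$ has exponent $\theta$, one can take $\theta_c=\theta$.*

*Proof* This is the uniformization argument of [5, Lemma 6]. Both local inequalities are trivial near non-stationary points. Cover the compact set $\{F=c\}$ by finitely many open sets on which they hold. By coercivity, these sets cover $\{|F-c|<\zeta\}$ for some $\zeta\in(0,1)$. Add the corresponding functions $\varphi$, shrink $\zeta$, and extend the sum affinely. For (7), take the largest exponent and constant. Finally, (6) shows that $(c,c+\zeta)$ contains no critical value, which implies countability. □

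### 3.5 A family of bounded test functions

We now construct functions that record on which side of a level the iterate lies. Their transition zone widens with the gradient, and hence with the noise.

Fix a level $c\ge F^*$ and set $\varepsilon=a/(64b)$. Define

$$Q=\varepsilon G^2,\qquad W=F-c-2Q,\qquad S=|W|+Q .$$

Let $\chi$ be the odd function with derivative $\chi'(t)=(1-|t|/2)_+^{\,p-1}$. It is non-decreasing, it is constant on each side of $[-2,2]$, and $|\chi(t)|\le\min(1,|t|)$. For $u>0$, put

$$\Psi_u=\chi\Big(\frac{W}{u+Q}\Big),\qquad \Lambda_u=\frac1{u+Q}\,\chi'\Big(\frac W{u+Q}\Big)\ge0 .$$

**Lemma 3** *Under Assumption 1, there exists $K$, depending only on $p$ and $\varepsilon$, such that for all $x,\Delta\in\mathbb R^N$ and $u>0$,*

$$\Psi_u(x+\Delta)\le\Psi_u(x)+\Lambda_u(x)\Big(\nabla F(x)^\top\Delta+16\varepsilon G(x)\|\Delta\|+2\|\Delta\|^2\Big)+\frac{K\|\Delta\|^p}{(u+S(x))^{p/2}}. \tag{8}$$

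*Proof* Unmarked functions are evaluated at $x$, and a superscript $+$ denotes evaluation at $x+\Delta$. The constant $K$ may change from line to line. Set

$$\sigma=u+Q,\qquad t=W/\sigma,\qquad\lambda=\|\Delta\|/\sqrt{u+S},$$

so that $u+S=\sigma(1+|t|)$. Lipschitz continuity of $\nabla F$ gives

$$|Q^+-Q|\le\varepsilon(2G\|\Delta\|+\|\Delta\|^2),\qquad |W^+-W-\nabla F^\top\Delta|\le\tfrac12\|\Delta\|^2+2|Q^+-Q|. \tag{9}$$

Moreover, $G\|\Delta\|\le\lambda(u+S)/\sqrt\varepsilon$. Hence there exists $\lambda_0\in(0,1]$, depending only on $\varepsilon$, such that $\lambda\le\lambda_0$ implies

$$|Q^+-Q|+|W^+-W|\le K\lambda(u+S)\le\tfrac\varepsilon8(u+S). \tag{10}$$

*Case 1: $\lambda>\lambda_0$.* We have $\Psi_u^+-\Psi_u\le2$. If $\Lambda_u\ne0$, then $|t|<2$, so $\Lambda_u\le3/(u+S)$ and $\Lambda_uG\|\Delta\|\le3\lambda/\sqrt\varepsilon$. Both bounds are at most $K\lambda^p$, which proves (8).

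*Case 2: $\lambda\le\lambda_0$ and $|t|\ge3$.* By (10), $W^+$ has the sign of $W$, and

$$|W^+|-2\sigma^+\ge\sigma\big(|t|-2-\tfrac14(1+|t|)\big)\ge0 .$$

Thus $\Psi_u^+=\Psi_u$ and $\Lambda_u=0$, so (8) holds.

*Case 3: $\lambda\le\lambda_0$ and $|t|<3$.* Now $u+S<4\sigma$, and (10) yields $|\sigma/\sigma^+-1|\le\varepsilon$. We have $t^+-t=I/\sigma^+$, where $I=W^+-W-t(Q^+-Q)$. By (9) and (10),

$$|I-\nabla F^\top\Delta|\le10\varepsilon G\|\Delta\|+\|\Delta\|^2,\qquad |I|\le2G\|\Delta\|+\|\Delta\|^2,\qquad|t^+-t|\le K\lambda .$$

For $A,B\ge0$, one has $|A^{p-1}-B^{p-1}|\le\varepsilon A^{p-1}+K|A-B|^{p-1}$. Consequently, $|\chi'(t+s)-\chi'(t)|\le\varepsilon\chi'(t)+K|s|^{p-1}$ for all real $s$. Integration gives

$$\Psi_u^+-\Psi_u\le\chi'(t)\big(t^+-t+\varepsilon|t^+-t|\big)+K\lambda^p\le\Lambda_u\big(I+3\varepsilon|I|\big)+K\lambda^p .$$

The bounds on $I$ now give (8). □

## 4 Asymptotical analysis

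### 4.1 A supermartingale across a critical level

For $\delta\in(0,1/2]$, define

$$\Phi_\delta(x)=\delta\int_0^{+\infty}\Psi_u(x)\,u^{\delta-1}\,du .$$

This function is a substitute for $(F-c)^\delta$ that remains meaningful below the level $c$. It has the sign of $W$. Since $|\Psi_u|\le\min(1,|W|/u)$,

$$|\Phi_\delta|\le2|W|^\delta. \tag{11}$$

The inequality $G^2\le2(F-F^*)$ gives $W\ge F^*-c$. Therefore

$$\Phi_\delta\ge-M,\qquad M:=2(1+c-F^*). \tag{12}$$

Finally, let $Z=c-F+\varepsilon G^2=-W-Q$. If $Z>0$, then $\Psi_u\le0$ for all $u$, and $\Psi_u\le-\chi(1)$ for $u\le Z$. Thus

$$\Phi_\delta\le-\chi(1)Z^\delta\quad\text{on }\{Z>0\}. \tag{13}$$

**Proposition 1** *Under Assumptions 1 and 2, there exists $\kappa>0$, depending only on $(p,a,b)$, with the following property. If $\delta\in(0,1/2]$ and $\gamma_k^{p-1}\le\kappa\delta$, then $\gamma_k\le a/(8b^2)$ and*

$$\mathbb E_k\Phi_\delta(x_{k+1})\le\Phi_\delta(x_k)-\kappa\delta\,\gamma_kG_k^2\,S(x_k)^{\delta-1}. \tag{14}$$

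*The last term is understood to be zero when $G_k=0$.*

*Proof* The first assertion holds for $\kappa$ small. If $G_k=0$, then $x_{k+1}=x_k$. Otherwise $S_k:=S(x_k)>0$, and we apply Lemma 3 with $\Delta=-\gamma_kd_k$. The conditional mean of the bracket in (8) is at most

$$\gamma_kG_k^2(-a+16\varepsilon b+2\gamma_kb^2)\le-\tfrac a2\gamma_kG_k^2 .$$

Since $G_k^2/(u+S_k)\le1/\varepsilon$ and $p\ge2$, we obtain

$$\mathbb E_k\Psi_u(x_{k+1})\le\Psi_u(x_k)-\tfrac a2\gamma_kG_k^2\Lambda_u(x_k)+K\gamma_k^p\frac{G_k^2}{u+S_k}, \tag{15}$$

with $K=K(p,a,b)$. For $u\ge S_k$, we have $\Lambda_u(x_k)\ge2^{-p}/u$. Hence

$$\int_0^{+\infty}\Lambda_u(x_k)u^{\delta-1}du\ge2^{-p}S_k^{\delta-1},\qquad\text{while}\qquad \int_0^{+\infty}\frac{u^{\delta-1}}{u+S_k}\,du\le\frac2\delta S_k^{\delta-1}.$$

Integrate (15) against $\delta u^{\delta-1}du$. Fubini's theorem applies by (11), because $\Psi_u$ has constant sign in $u$ and $W(x_{k+1})$ is integrable. We get

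$$\mathbb E_k\Phi_\delta(x_{k+1})\le\Phi_\delta(x_k)-\delta\gamma_kG_k^2S_k^{\delta-1}\Big(a2^{-p-1}-\frac{2K\gamma_k^{p-1}}\delta\Big).$$

It suffices to require also that $(2K+1)\kappa\le a2^{-p-1}$. □

Under (L), we may use an exponent $\delta$ of order $1/\log n$ from time $n$ onward. For this exponent, $(n^{-q})^\delta$ stays bounded away from zero. This is the reason for the logarithmic threshold. It leads to the next result, which needs no KL property.

**Proposition 2** *Suppose that Assumptions 1–3 and (L) hold. Fix $c\ge F^*$ and $q>0$. Almost surely on $\{F_\infty\ge c\}$,*

$$F_k-c+k^{-q}\ge\varepsilon G_k^2\quad\text{for all large }k. \tag{16}$$

*Proof* Let $\Gamma$ be the supremum in (L), and set $\delta_n=\Gamma/(\kappa\log n)$. Take $n$ large enough that $\delta_n\le1/2$. By Proposition 1 and (12), the process $(\Phi_{\delta_n}(x_k))_{k\ge n}$ is a supermartingale bounded below by $-M$. It therefore converges.

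By Lemma 1, $W(x_k)\to F_\infty-c$ along a subsequence. Since $\Phi_{\delta_n}$ has the sign of $W$ and satisfies (11), the limit of the supermartingale is nonnegative on $\{F_\infty\ge c\}$. The conditional Fatou lemma gives

$$\Phi_{\delta_n}(x_n)\ge-M\,\mathbb P(F_\infty<c\,|\,\mathcal F_n).$$

If the inequality in (16) fails at time $n$, then $Z(x_n)>n^{-q}$, and (13) implies

$$\mathbb P(F_\infty<c\,|\,\mathcal F_n)\ge\frac{\chi(1)}M\,n^{-q\delta_n}=\frac{\chi(1)}M\,e^{-q\Gamma/\kappa}.$$

The right side is positive and independent of $n$. By Lévy's zero-one law, the left side tends to zero a.s. on $\{F_\infty\ge c\}$. There are thus finitely many failures on this event. □

### 4.2 General convergence theorems

**Theorem 1** *Under Assumptions 1–3 and (L), if $F$ is a KL function, then almost surely $(x_k)$ has finite length and converges to a stationary point of $F$.*

*Proof* By Lemmas 1 and 2, it suffices to work on $\{F_\infty=c\}$ for a fixed critical value $c$. Let $\varphi$ and $\zeta$ be as in (6). Fix $q\ge4$, and define

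$$Y_k=F_k-c+2k^{-q},\qquad \tau_n=\inf\{k\ge n:\ F_k-c+k^{-q}<\varepsilon G_k^2\ \text{ or }\ F_k-c\ge\zeta\}.$$

By Proposition 2, a.s. on $\{F_\infty=c\}$ we have $\tau_n=+\infty$ for all large $n$. Fix $n\ge1$ such that $\gamma_kb^2\le2\varepsilon a$ for all $k\ge n$.

Let $n\le k<\tau_n$ and $\Delta_k=x_{k+1}-x_k$. Then $Y_k>\varepsilon G_k^2$. The quantity

$$Y_k+\nabla F(x_k)^\top\Delta_k+\frac{\|\Delta_k\|^2}{4\varepsilon}$$

is nonnegative by completion of the square, and it majorizes $Y_{k+1}$ by the descent lemma. It therefore majorizes $(Y_{k+1})_+$, whence

$$\mathbb E_k(Y_{k+1})_+\le Y_k-\tfrac a2\gamma_kG_k^2\qquad\text{on }\{n\le k<\tau_n\}. \tag{17}$$

By concavity, on the same event,

$$\mathbb E_k\,\varphi\big((Y_{k+1})_+/3\big)\le\varphi(Y_k/3)-\tfrac a6\gamma_kG_k^2\,\varphi'(Y_k/3).$$

The Robbins-Siegmund lemma, applied to the process stopped at $\tau_n$, gives

$$\sum_{n\le k<\tau_n}\gamma_kG_k^2\,\varphi'(Y_k/3)<+\infty .$$

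For $n\le k<\tau_n$, there are two possibilities.

(a) If $F_k-c\ge k^{-q}$, then $Y_k/3\le F_k-c<\zeta$. By (6) and concavity, $G_k\varphi'(Y_k/3)\ge1$.

(b) If $F_k-c<k^{-q}$, then $\varepsilon G_k^2\le2k^{-q}$ and $Y_k\le3k^{-q}$.

In both cases, $G_k\le G_k^2\varphi'(Y_k/3)+\sqrt{2/\varepsilon}\,k^{-2}$. Hence $\sum\gamma_kG_k<+\infty$ on $\{\tau_n=+\infty\}$. Since $\mathbb E_k\|\Delta_k\|\le b\gamma_kG_k$, finite length follows from (4). The limit is stationary because $\liminf G_k=0$. □

For Łojasiewicz functions, a fixed $\delta$ suffices and no decay rate is needed.

**Theorem 2** *Under Assumptions 1–3, the conclusion of Theorem 1 also holds in each of the following cases:*

*(i) $F$ is a Łojasiewicz function and $\gamma_k\to0$;*

*(ii) $F$ is a Łojasiewicz function with exponent $\theta$, and $\limsup_k(\beta\gamma_k)^{p-1}<\kappa(1-\theta)$.*

*Proof* Fix a critical value $c$. Take $\theta_c$ from (7), with $\theta_c=\theta$ in case (ii), and set $\delta=1-\theta_c$. Proposition 1 applies for all large $k$, and so does Lemma 1. From (12) and (14),

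$$\sum_k\gamma_kG_k^2S(x_k)^{-\theta_c}<+\infty .$$

We have $S\le|F-c|+3\varepsilon G^2$ and $2\theta_c\ge1$. Thus (7) gives $S^{\theta_c}\le K'G$ on the bounded set $\{|F-c|<\zeta\}$, for some $K'$. Consequently $\sum\gamma_kG_k<+\infty$ on $\{F_\infty=c\}$, and we conclude as in Theorem 1. □

### 4.3 Convergence rate analysis

Let $T_k=1+\sum_{i<k}\gamma_i$.

**Theorem 3** *Under Assumptions 1–3 and (L), let $F$ be a Łojasiewicz function with exponent $\theta$, and let $x_\infty=\lim x_k$. Then*

$$\|x_k-x_\infty\|=o(T_k^{-\alpha})\quad\text{a.s., for every }\ 0<\alpha<\frac{1-\theta}{2\theta-1}.$$

*When $\theta=1/2$, every $\alpha>0$ is allowed.*

*Proof* We keep the notations of the proof of Theorem 1, with $q=2\alpha+4$ and $\zeta$ as in (7). Put $V_k=(Y_k)_+^{1-\theta}$. On $\{n\le k<\tau_n\}$, (17) and concavity give

$$\mathbb E_kV_{k+1}\le V_k-\tfrac{a(1-\theta)}2\gamma_kG_k^2Y_k^{-\theta}.$$

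In case (a), (7) gives $Y_k^\theta\le3KG_k$. In case (b), $G_k+Y_k^\theta=O(k^{-q/2})$. Hence, for some constants $c_1,K_1>0$,

$$\mathbb E_kV_{k+1}\le V_k-c_1\gamma_k(G_k+Y_k^\theta)+K_1\gamma_kk^{-q/2}.$$

Since $T_{k+1}^\alpha-T_k^\alpha\le K_2\gamma_kT_{k+1}^{\alpha-1}$ for some $K_2$, it follows that

$$\mathbb E_k[T_{k+1}^\alpha V_{k+1}]\le T_k^\alpha V_k-c_1\gamma_kT_{k+1}^\alpha G_k+\gamma_kT_{k+1}^\alpha\big(R_k+K_1k^{-q/2}\big),$$

where $R_k=\sup_{y\ge0}\big(K_2y^{1-\theta}/T_{k+1}-c_1y^\theta\big)$.

If $\theta=1/2$, then $R_k=0$ for $k\ge n$, once $n$ is large. If $\theta>1/2$, then $R_k=O(T_{k+1}^{-\theta/(2\theta-1)})$, and $\alpha-\theta/(2\theta-1)<-1$. In both cases $\sum_{k\ge n}\gamma_kT_{k+1}^\alpha R_k<+\infty$, by comparison with an integral. Also, $\sum\gamma_kT_{k+1}^\alpha k^{-q/2}<+\infty$ because $T_k=O(k)$.

The Robbins-Siegmund lemma and (4) now give $\sum_kT_k^\alpha\|\Delta_k\|<+\infty$ on $\{\tau_n=+\infty\}$. Taking the union over $n$ and $c$, this holds almost surely. Finally, $T_k^\alpha\|x_k-x_\infty\|\le\sum_{i\ge k}T_i^\alpha\|\Delta_i\|\to0$. □

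For $\theta>1/2$, the range of $\alpha$ cannot be enlarged. Indeed, noiseless gradient descent on $|x|^{1/(1-\theta)}$, started near the origin, decays like $T_k^{-(1-\theta)/(2\theta-1)}$. This is the classical deterministic exponent [2].

### 4.4 Link to existing works

Tadić [17], Dereich and Kassing [9], and Qiu, Ma, Li and Milzarek [14] prove convergence of SGD iterates on Łojasiewicz functions. They allow additive noise, which we do not. Under a uniform moment bound on the noise, the results of [9, 14] cover stepsizes $k^{-s}$ with $s>2/3$. They do not reach the slow stepsizes of [7], nor general desingularizing functions.

The closest work is [10], which develops a conditional KL framework for supermartingale schemes. Its trajectory inequality [10, Prop. 3.7] assumes that the Lyapunov values eventually stay strictly above their limit. Proposition 2 *proves* a substitute for that hypothesis, with a polynomially small tolerance. Yang, Jiang, Liu and Yue [18] obtain convergence and rates for randomized methods that satisfy a sufficient descent inequality. Kassing and Kruse [11] treat multiplicative noise under a local Polyak-Łojasiewicz condition. Our results allow non-monotone trajectories approaching degenerate saddle points or local maxima.

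The concavity step in Theorem 1 is the classical one [1, 3]. The need to control undershoots of a critical level is recognized in [9]. Combining a uniform escape probability with a zero-one law is familiar from the avoidance of unstable equilibria [13]. The new ingredients are the signed potential $\Phi_\delta$, its use with $\delta$ of order $1/\log n$, and the construction that follows.

## 5 Sharpness of the stepsize conditions

### 5.1 Statement of the result

**Theorem 4** *Let $p\ge2$, $C>0$ and $\varepsilon_0\in(0,1)$. Let $(\gamma_k)$ be a non-increasing sequence in $(0,1]$ that violates (L). There exist a coercive KL function $F$ on $\mathbb R^4$ with 1-Lipschitz gradient, a point $x_0$, and a noise satisfying (5), with the following property. With probability at least $1-\varepsilon_0$, the iterates*

$$x_{k+1}=x_k-\gamma_k(\nabla F(x_k)+e_k)$$

*stay in $[-1,1]^4$ and accumulate at every point of a segment of length one. Moreover:*

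*(i) If $\limsup_k\gamma_k^{p-1}\log k/\log\log k=+\infty$, then $F$ can be chosen definable in $\mathbb R_{\exp}$.*

*(ii) If $\gamma:=\inf_k\gamma_k>0$, then $F$ can be chosen semi-algebraic and polynomial on $[-1,1]^4$. It has an exponent $\theta$ satisfying $1-\theta\ge\kappa'\gamma^{p-1}$, where $\kappa'>0$ depends only on $p$ and $C$.*

These are also SABRINA iterates, with the valid majorant matrix $A_k=I_4$. Part (ii) shows that the condition of Theorem 2(ii) is optimal up to a constant factor. Theorems 1, 2(i) and 4 together give the announced characterization.

**Corollary 1** *Fix $p\ge2$, $C>0$, and a non-increasing, non-summable sequence $(\gamma_k)$ in $(0,1]$. Consider coercive objectives with 1-Lipschitz gradient, arbitrary starting points, and all noises satisfying (5). The SGD iterates converge almost surely*

- *for all KL objectives if and only if (L) holds;*
- *for all Łojasiewicz objectives, or all semi-algebraic objectives, if and only if $\gamma_k\to0$.*

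*The same equivalences hold for the class of all SABRINA schemes with $C<C_{\max}$, provided that $C<(\sqrt5-1)/2$, so that this class is nonempty.*

The construction places four narrow valleys beside a segment of stationary points. In two valleys, gradient descent approaches the segment. In the other two, it moves away. Each valley also produces a small drift along the segment. The noise transfers the iterate between valleys so that these drifts add up. Relative noise is initially too weak for such a transfer, so an unstable coordinate is first used to amplify the gradient.

### 5.2 Construction of the objective

In this section, $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ involve constants depending at most on $p$ and $C$.

**The valleys.** Let

$$f_0(t)=(t^2-1)^2(t^2-4)^2+\mu(t^2-2),$$

with $\mu>0$ small and fixed. Near each $i\in\{\pm1,\pm2\}$, the polynomial $f_0$ has a nondegenerate local minimizer $t_i$. Its value is negative if $|i|=1$ and positive if $|i|=2$. All real roots of $f_0$ are simple, since they lie near $\pm1$, where $f_0$ is strictly convex with a negative minimum.

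Choose small disjoint compact intervals $J_i\subset[-3,3]\setminus\{0\}$ centered at $t_i$. Then set $f(t,v)=f_0(t)+\mu'vt$, with $\mu'>0$ small. By continuity, we can ensure that for all $|v|\le2$:

- $f(\cdot,v)$ has only simple real roots;
- $\partial_tf$ is negative at the left endpoint of each $J_i$ and positive at its right endpoint;
- $8f-t\partial_tf$ is negative on $J_{\pm1}$ and positive on $J_{\pm2}$.

The function $P(z,s,v)=s^8f(z/s,v)$ is a polynomial, homogeneous of degree eight in $(z,s)$, with $P(z,0,v)=z^8$. With $t=z/s$, its partial derivatives are

$$P_z=s^7\partial_tf,\qquad P_s=s^7(8f-t\partial_tf),\qquad P_v=\mu's^8t. \tag{18}$$

Simplicity of the roots and homogeneity give

$$|P_z|+|P_s|\gtrsim(|z|+|s|)^7\qquad(|v|\le2). \tag{19}$$

**Coercivity.** Put $H_0(y,z,s,v)=-y^2/2+P(z,s,v)$. Let $\sigma:\mathbb R\to\mathbb R$ be $C^2$ and semi-algebraic, equal to the identity on $[-2,2]$, and constant on each side of $[-3,3]$. Define

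$$H(\xi)=H_0(\sigma(\xi_1),\dots,\sigma(\xi_4))+K_0\sum_{l=1}^4(|\xi_l|-1)_+^2 .$$

Take $K_0\ge1$ so large that $\partial_lH\neq0$ whenever $|\xi_l|\ge3/2$. The function $H$ is coercive, semi-algebraic and Lipschitz differentiable, and it equals $H_0$ on $[-1,1]^4$. Its stationary set is compact, so it has some exponent $\theta_0<1$.

**Flattening.** Call a continuous function $\rho:[0,+\infty)\to[0,+\infty)$ a *profile* if $\rho(0)=0$, if it is $C^1$ on $(0,+\infty)$, $C^2$ on $(0,1]$ and affine on $[1,+\infty)$, and if

$$\rho'(s)\ge2s^{-1/2},\qquad0\le-s\rho''(s)\le2\rho'(s)\qquad(0<s\le1). \tag{20}$$

Then $\rho'$ is non-increasing and $s^2\rho'(s)$ is non-decreasing. In particular, $\rho'$ takes comparable values at comparable arguments. We write

$$\ell(s)=s\rho'(s),\qquad\text{so that}\quad2\sqrt s\le\ell(s)\le\rho(s)\quad(0<s\le1). \tag{21}$$

Finally, define

$$w(r)=\rho^{-1}(|r|),\qquad F_\rho(y,z,r,v)=H(y,z,w(r),v).$$

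**Lemma 4** *$F_\rho$ is a coercive KL function. Its gradient is $\beta_0$-Lipschitz for some $\beta_0\ge1$ independent of $\rho$. If $\rho(s)=2ms^{1/m}$ on $[0,1]$, with $m\ge2$, then $F_\rho$ has exponent $\max\{\theta_0,1-1/(8m)\}$.*

*Proof* By (20), $w$ is $C^1$ with $|w'|\le1/2$. Moreover, $0\le w''\le1/2$ almost everywhere, and $w''=0$ where $w>1$. Since $\partial_sH$ is bounded on $\{|s|\le1\}$, the Lipschitz bound follows from the chain rule. Coercivity follows from that of $H$ and $w$.

Where $r\ne0$, the map $w$ is a local diffeomorphism, so $F_\rho$ inherits the exponent $\theta_0$.

Now let $\bar x=(\bar y,\bar z,0,\bar v)$ be stationary. Its coordinates are smaller than $3/2$ in absolute value, and stationarity gives $\bar z=0$ and $|\bar v|\le1$. Near $\bar x$,

$$F_\rho=U(y)+P(z,w,v)+K_0(|v|-1)_+^2,\qquad U(y)=-y^2/2+K_0(|y|-1)_+^2.$$

Here $U$ is a nondegenerate quadratic near its stationary point $\bar y$. Write $R=|z|+w$ and $G=\|\nabla F_\rho\|$. We claim that, for $R>0$,

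$$G\gtrsim R^7/\rho'(R). \tag{22}$$

If $w$ is below a small fixed multiple of $|z|$, then $|P_z|\gtrsim R^7$, which suffices because $\rho'\ge2$. Otherwise $w\asymp R$, and (22) follows from (19) and $|w'|=1/\rho'(w)$.

Close to $\bar x$ we have $\ell(R)\le1$, so (22) gives $|P_v|\lesssim R^8\lesssim G$. Considering $\partial_vF_\rho$, we deduce that $(|v|-1)_+\lesssim G$. Therefore

$$X:=|F_\rho(x)-F_\rho(\bar x)|\lesssim G^2+R^8 .$$

For small $X>0$, either $G\gtrsim X^{1/2}$ or $R\gtrsim X^{1/8}$. In both cases $G\gtrsim X^{7/8}/\rho'(X^{1/8})$. This is the KL inequality, on both sides of the level, for the concave function $\varphi(s)=K\rho(s^{1/8})$ with $K$ large. The last assertion follows. □

We take $F=F_\rho/\beta_0$. Equivalently, we run SGD on $F_\rho$ with stepsizes $h_k=\gamma_k/\beta_0\le1$. Condition (5) is invariant under this rescaling.

### 5.3 Motion within and between valleys

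The noise will act only on $y$ and $z$. We write $w$ for $w(r)$, and a superscript $+$ for the next iterate. A point is *in valley $i$* if $r>0$ and $z/w\in J_i$. From now on, the meaning of "small enough" may depend on $\rho$.

Suppose that $|y|,|z|,|v|<1$, $r>0$, $w\le1/2$ and $|P_s|\le1$. A step of size $h\le1$ gives $r^+-r=-hP_s/\rho'(w)$, so $|r^+-r|\le\sqrt w/2\le\ell(w)/4$. Both $\rho(2w)-\rho(w)$ and $\rho(w)-\rho(w/2)$ are at least $\ell(w)/4$. Thus $r^+>0$ and $w^+\in[w/2,2w]$. By the mean value theorem,

$$w^+-w=-\lambda\,\frac{hP_s}{\rho'(w)^2}\quad\text{for some }\lambda\in[1/4,4],\qquad v^+-v=-hP_v. \tag{23}$$

**Lemma 5** *Consider a point in valley $i$, with $|y|,|v|<1$ and $w$ small enough. A step of size $h\le1$ with no noise on $z$ stays in valley $i$. It increases $w$ if $|i|=1$ and decreases $w$ if $|i|=2$. Furthermore, $|w^+-w|\lesssim hw^8$ and*

$$-\operatorname{sign}(i)\,(v^+-v)\ \asymp\ hw^8\ \asymp\ \ell(w)\,|r^+-r|\ \asymp\ \frac{\ell(w)^2}w\,|w^+-w|. \tag{24}$$

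*Proof* The signs and estimates follow from (18), (20), (23) and the properties of $f$ on $J_i$. For $t=z/w$, they give

$$t^+=t-hw^6\,\partial_tf(t,v)+O(hw^7).$$

In fixed neighborhoods of the endpoints of $J_i$, this displacement points inward when $w$ is small. Elsewhere in $J_i$, it is too short to reach an endpoint. □

**Lemma 6** *There exists $c_0>0$, depending only on $p$ and $C$, such that the following holds for all small enough $\omega>0$. Suppose that the current iterate is in a valley, with*

$$y=0,\qquad w\in[\omega/2,3\omega],\qquad|v|\le3/4 .$$

*Suppose also that the next $\lceil\omega^{-2}\rceil$ stepsizes lie in $[\underline h,1]$, where $\underline h\ge\omega$. For any valley $i'$, there is a noise satisfying (5) which, with conditional probability at least*

$$1-\omega^{\,c_0\underline h^{\,p-1}},$$

*brings the iterate to valley $i'$, with $y=0$, within $\omega^{-2}$ iterations. During a successful transfer, $|y|,|z|\le\omega^{1/2}$, and both $w$ and $v$ change by at most $\omega^2$.*

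*Proof* The transfer has three phases.

*Seeding.* Initially, $\omega^8\lesssim G\lesssim\omega^7$ by (18). Use the noise $\pm CG\,(1,0,0,0)$, with equal probabilities. After this step, $\omega^{10}\le|y|\le\omega$.

*Amplification.* Use no noise until $|y|\ge\omega^{3/4}$. Each step multiplies $y$ by $1+h_k$. This phase ends with $|y|\le2\omega^{3/4}$.

*Attempts.* Let $c_2=\frac12\min\{1,(C/4)^p\}$ and $\pi_k=c_2h_k^p$. As long as $|y|\le\omega^{1/2}$, define

$$\hat x=x_k-h_k\nabla F_\rho(x_k)=(\hat y,\hat z,\hat r,\hat v),\qquad x^\sharp=(0,\ t_{i'}w(\hat r),\ \hat r,\ \hat v),$$

and draw

$$x_{k+1}=\begin{cases}x^\sharp&\text{with probability }\pi_k,\\[2pt] (\hat x-\pi_kx^\sharp)/(1-\pi_k)&\text{with probability }1-\pi_k.\end{cases} \tag{25}$$

The first outcome completes the transfer. The transfer fails if $|y|$ exceeds $\omega^{1/2}$ before this outcome occurs. The mean of (25) is $\hat x$, so the noise $e_k=(\hat x-x_{k+1})/h_k$ is centered.

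*Bounds on the trajectory.* After seeding, each step other than a successful attempt multiplies $|y|$ by at least $1+h_k\ge e^{h_k/2}$. The stepsizes used therefore sum to $O(\log(1/\omega))$, and there are at most $\omega^{-2}$ of them.

We check by induction that, before every step, $w\in[\omega/4,4\omega]$, $|v|<1$ and $|z|\le\omega^{1/2}$, and that $|z|\le|y|$ before every attempt. Under these bounds, all first derivatives of $P$ are $O(\omega^{7/2})$, hence at most $\omega^3$ in absolute value. By (23), $w$ and $v$ move by at most $h_k\omega^3$ per step, and so by at most $\omega^2$ in total.

During the first two phases, Lemma 5 gives $|z|\le12\omega$. Thus $|z|\le|y|$ before the first attempt. After an unsuccessful attempt,

$$|z^+|\le\frac{|z|+h_k\omega^3+12\pi_k\omega}{1-\pi_k}\le\frac{(1+h_k)|y|}{1-\pi_k}=|y^+|,$$

because $\pi_k\le h_k$ and $13\omega\le\omega^{3/4}\le|y|$. This completes the induction.

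*Moment bound.* During an attempt, $\|\hat x-x^\sharp\|\le3|y|+13\omega\le4|y|\le4G$. Since $\pi_k\le1/2$,

$$\mathbb E_k\|e_k\|^p=\Big(\pi_k+\frac{\pi_k^p}{(1-\pi_k)^{p-1}}\Big)\frac{\|\hat x-x^\sharp\|^p}{h_k^p}\le2c_2(4G)^p\le C^pG^p .$$

*Failure probability.* An unsuccessful attempt multiplies $|y|$ by at most $(1+h_k)/(1-h_k/2)\le e^{2h_k}$. Failure therefore requires attempts whose stepsizes sum to at least

$$\tfrac12\log(\omega^{-1/4}/2)\ge\tfrac1{10}\log(1/\omega).$$

Given the history at the first attempt, the path of unsuccessful attempts is deterministic. Its probability is

$$\prod_k(1-\pi_k)\le\exp\Big(-c_2\underline h^{\,p-1}\sum_kh_k\Big)\le\omega^{\,c_2\underline h^{\,p-1}/10}.$$

Take $c_0=c_2/10$. □

### 5.4 Proof of Theorem 4

**Step 1: scales and profile.** We choose integers $n_j\ge3$, $j\ge1$, with $n_{j+1}\ge n_j^2$, and set

$$\omega_j=n_j^{-1/12},\qquad L_j=\frac{c_0}{12}\,h_{n_j}^{p-1}\log n_j .$$

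By Lemma 6, a transfer at scale $\omega_j$ with $\underline h=h_{n_j}$ fails with probability at most $e^{-L_j}$. We will arrange that

$$L_j\to+\infty\qquad\text{and}\qquad\sum_j\ell(\omega_j)^{-2}e^{-L_j}<+\infty. \tag{26}$$

Since $c_0$ and $\beta_0$ do not depend on $\rho$, we may choose $(n_j)$ first and the profile afterwards. Each profile below is given on $[0,1]$ and extended affinely. Direct differentiation verifies (20).

*General case.* Since (L) fails, we can choose $n_j$ with $L_j\ge2j$. Take

$$\rho(s)=4\sqrt s+\sum_{j\ge1}2^{-j}\frac s{s+\omega_j}.$$

Then $\ell(\omega_j)\ge2^{-j-2}$, and (26) follows from $4<e^2$.

*Case (i).* Choose $n_j$ with $L_j\ge5\log\log n_j$, and take $\rho(s)=12/(2-\log s)$. Then $\ell(\omega_j)^{-2}\lesssim(\log n_j)^4$. The series in (26) is dominated by a multiple of $\sum1/\log n_j$, which converges. The function $F_\rho$ is definable in $\mathbb R_{\exp}$.

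*Case (ii).* Choose any $(n_j)$ as above, and put $c_3=c_0(\gamma/\beta_0)^{p-1}$. Let $m$ be the smallest even integer larger than $2/c_3$, and take $\rho(s)=2ms^{1/m}$. The terms in (26) are at most $\omega_j^{c_3-2/m}$, so the series converges. The function $F_\rho$ is semi-algebraic. It is polynomial on $[-1,1]^4$, where $w(r)=(r/2m)^m$. Since $m\lesssim\gamma^{1-p}$, Lemma 4 gives the claimed exponent.

In all cases, $L_j\to+\infty$ implies that $h_{n_j}\ge\omega_j$ for large $j$.

**Step 2: definition of the noise.** Fix a large index $j_0$. The process runs through stages $j=j_0,j_0+1,\dots$ Stage $j$ moves $v$ in the direction $\varsigma_j=(-1)^j$. It alternates between two kinds of noiseless *legs*, starting with the first:

- in valley $-2\varsigma_j$, iterate until $w\le\omega_j$;
- in valley $-\varsigma_j$, iterate until $w\ge2\omega_j$.

During a leg, $y$ remains zero. Each leg is followed by a transfer at scale $\omega_j$ to the valley of the next leg. If $\varsigma_jv\ge1/2$ at the end of a leg, that transfer leads instead to valley $-2\varsigma_{j+1}$, and stage $j+1$ then begins. If a transfer fails, the noise is zero from then on.

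We start in valley $-2\varsigma_{j_0}$, with $y=v=0$ and $w=2\omega_{j_0}$. All decisions depend only on the past, so (5) holds for the natural filtration. It remains to check that Lemma 6 is always applicable, and to bound the probability of a failure.

**Step 3: number of transfers.** We argue by induction along the trajectory, up to the first failure.

By (24), every leg of stage $j$ increases $\varsigma_jv$. Since $r$ is monotone during a leg and $w\le3\omega_{j_0}$, (21) and (24) bound this increase by $O(\rho(3\omega_{j_0})^2)$. This is at most $1/8$ for large $j_0$.

Every leg of stage $j$ ends with $w\in[\omega_j/2,3\omega_j]$. Each leg after the first stays in this interval and changes $w$ by at least $\omega_j/2$. By (24), it increases $\varsigma_jv$ by an amount $\gtrsim\ell(\omega_j)^2$. As $\ell(\omega_j)^2\ge4\omega_j$, this gain is more than twice the possible loss $\omega_j^2$ in a transfer.

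Together with the rule ending a stage, these estimates give

$$|v|\le\tfrac58+3\omega_{j_0}^2\le\tfrac34$$

throughout. They also show that stage $j$ contains $O(\ell(\omega_j)^{-2})$ transfers.

**Step 4: duration of a stage.** Suppose that stage $j$ starts no later than time $\sqrt{n_j}=\omega_j^{-6}$, which is true for $j=j_0$. Up to time $n_j$, monotonicity gives $h_k\ge h_{n_j}\ge\omega_j$. Hence Lemma 6 applies, with $\underline h=h_{n_j}$, to every transfer of this stage that starts before time $n_j/2$.

These transfers use $O(\ell(\omega_j)^{-2}\omega_j^{-2})=O(\omega_j^{-3})$ iterations, and they change $v$ by $O(\omega_j)$ in total. Each iteration of a leg before time $n_j$ increases $\varsigma_jv$ by an amount $\gtrsim\omega_j^9$, by (24). There are therefore $O(\omega_j^{-9})$ such iterations.

Since $n_j=\omega_j^{-12}$, the stage ends before time $n_j/2\le\sqrt{n_{j+1}}$, for $j_0$ large. This closes the induction.

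**Step 5: conclusion.** By a union bound, the probability that some transfer fails is

$$O\Big(\sum_{j\ge j_0}\ell(\omega_j)^{-2}e^{-L_j}\Big).$$

By (26), this is at most $\varepsilon_0$ for large $j_0$. If no transfer fails, all stages are completed. The iterates then stay in $[-1,1]^4$, and

$$(y_k,z_k,r_k)\to0,\qquad v_{k+1}-v_k\to0,\qquad\liminf v_k\le-\tfrac12,\qquad\limsup v_k\ge\tfrac12 .$$

Every point of $\{(0,0,0)\}\times[-1/2,1/2]$ is therefore a cluster point. □

For example, take $p=2$, $C=1/2$ and $\gamma_k=(\log(k+3))^{-1/2}$. Theorem 4(i) produces an instance that satisfies all the assumptions of [7] and has a definable objective, yet whose iterates fail to converge with probability at least $1-\varepsilon_0$.

## 6 Application to binary classification and blur kernel identification

The first experiment of [7] minimizes

$$F(x)=\frac1M\sum_{m=1}^M\log\big(1+e^{-[Hx]_m}\big)+\mu\sum_{n=1}^N\log\Big(1+\frac{x_n^2}{\delta^2}\Big),$$

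where, in the notations of that paper, $H$ is a data matrix and $\mu,\delta>0$. This non-convex function is coercive, Lipschitz differentiable and analytic. The guarantee obtained in [7] is subsequential convergence to a stationary point.

The second experiment minimizes a Huber loss plus a smoothed total variation. That objective is coercive, Lipschitz differentiable and semi-algebraic. Convergence of the iterates was obtained there under the unverified hypothesis that the stationary points are isolated.

Both objectives are Łojasiewicz functions. By Theorem 2(i), SABRINA has almost surely finite length and converges to a stationary point in both problems, for all subspaces, noises and stepsizes admitted by the assumptions of [7]. The stepsize $\gamma_k=(k+1)^{-0.01}$ used in those experiments also satisfies (L). By Theorem 1, it guarantees the same conclusion on every KL objective satisfying Assumption 1.

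## 7 Conclusion

Under relative noise with a moment of order $p$, the KL convergence principle holds for non-increasing stepsizes exactly when $\gamma_k^{p-1}\log k$ is bounded. On Łojasiewicz functions, it holds exactly when $\gamma_k\to0$. These results settle the finite length question raised for SABRINA, and Theorem 3 provides rates without convexity.

The noise in our counterexamples depends on the past trajectory, as the conditional moment model permits. Whether the same thresholds are attained by independent sampling from a fixed finite sum remains open.
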